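# Nearly Instance-optimal Error Bounds for Infinite-dimensional Linear Programming in $L_1$ Spaces with Hölder Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito, Wu, Shiu and Teo bounded the difference between the optimal value of a linear program on an $L_1$ space, problem (P), and the value of a semi-infinite subproblem. Their bound requires exact global optimization, and it does not say how many points a given accuracy needs. We give an error bound computed from finitely many function values, together with an algorithm which chooses the points. We assume Hölder data of any order with a known norm bound, and strict feasibility of (P) and of its dual. For every such problem and every tolerance, the number of nodes in each variable is within a constant factor of that of the best dyadic subdivision for this bound. If the known norm bound is at least four times the true norm, it is also within a logarithmic factor of the number needed by any method which guarantees its error from function values. The logarithm disappears for algebraic rates, and for Hölder order at most one on a cube. No uniqueness or nondegeneracy is assumed. Finally, an example is given in which our bound decreases geometrically while the earlier bound can decrease only quadratically.

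**Keywords:** Infinite-dimensional linear programming, semi-infinite programming, error bound, adaptive discretization, instance optimality.

## 1 Introduction

Fix nonempty compact sets $X\subset[0,1]^p$ and $Y\subset[0,1]^d$, where every ball centered in $X$ meets $X$ in a set of positive Lebesgue measure. Given continuous functions $f$, $g$ and $\varphi$ on these cubes and on their product, we study the problem

$$
\text{(P):}\qquad \inf_{h\in L_1(X),\ h\ge0}\ \int_X f(x)h(x)\,dx\quad\text{subject to}\quad \int_X\varphi(x,y)h(x)\,dx\ge g(y),\quad\forall y\in Y.
$$

For finite nonnegative Borel measures $\mu\in M^+(X)$ and $\nu\in M^+(Y)$, define the slack functions

$$
G_\mu(y)=\int_X\varphi(x,y)\,d\mu(x)-g(y),\qquad F_\nu(x)=f(x)-\int_Y\varphi(x,y)\,d\nu(y).
$$

The associated general capacity problem and its dual are

$$
\begin{aligned}
\text{(GCAP):}&\qquad \min_{\mu\in M^+(X)}\int f\,d\mu\quad\text{subject to}\quad G_\mu\ge0\ \text{ on }Y,\\
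\text{(DGCAP):}&\qquad \max_{\nu\in M^+(Y)}\int g\,d\nu\quad\text{subject to}\quad F_\nu\ge0\ \text{ on }X.
\end{aligned}
$$

Keeping only the constraints of (GCAP) indexed by a finite set $Y_k\subset Y$ gives the semi-infinite problem $(\mathrm{SIP}(Y_k))$. We write $V(\cdot)$ for optimal values.

Let $\mu^k$ solve $(\mathrm{SIP}(Y_k))$, and let $\delta(\mu^k)=\min_YG_{\mu^k}<0$. Suppose that (P) is strictly feasible and bounded below, and that $\int\varphi(x,y)\,d\bar\mu(x)>1$ on $Y$ for an absolutely continuous $\bar\mu\ge0$. The main theorem of Ito, Wu, Shiu and Teo [11, Theorem 2.4] states that

$$
|V(\mathrm P)-V(\mathrm{SIP}(Y_k))|\le\Big|\delta(\mu^k)\int_Xf\,d\bar\mu\Big|. \tag{1}
$$

To use (1), one must solve a semi-infinite problem over $X$ and minimize globally over $Y$. Moreover, (1) carries no rate, and its right-hand side depends on which optimal $\mu^k$ is returned.

Bound (1) extends a result of Lai and Wu [12] for (GCAP); see also Wu, Fang and Lin [18] and the survey [10]. Still [17] estimated the discretization error of semi-infinite programs in terms of the mesh size. Mohajerin Esfahani, Sutter, Kuhn and Lygeros [13] gave explicit error bounds for finite approximations of infinite linear programs. Enclosures on subdivisions were used by Bhattacharjee, Green and Barton [3] and by Floudas and Stein [7] to obtain guaranteed feasible points. Flinth, de Gournay and Weiss [6] proved linear convergence of a dyadic refinement method for total variation problems under nondegeneracy assumptions.

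Comparisons with the least effort needed on each individual problem are known for the global optimization of one Lipschitz function. They are due to Hansen, Jaumard and Lu [9] and to Bachoc, Cesari and Gerchinovitz [2]; see also Zhao [19]. There the effort is governed by the near-optimal sets of the given function. In (P), the corresponding functions $G_\mu$ and $F_\nu$ depend on unknown solutions, and different optimal solutions may require very different subdivisions. We know of no earlier comparison of this kind for semi-infinite or infinite linear programs.

We borrow enclosures from [3, 7], dyadic refinement from [6], and the comparison with all certified methods from [2, 9]. The notion of optimality among subdivisions comes from adaptive finite elements [4, 5]. The idea of following the minimum of a barrier function comes from analytic center cutting plane methods [8]. The new ingredient is a barrier on the tree of cells whose minimum increases by a fixed amount at each refinement, but never exceeds a multiple of the size of the best tree.

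In Section 2 we replace (1) by a bound $V(\mathrm P)-V(\mathrm{SIP}(Y_k))\le U_k-L_k$ and prove optimality among dyadic subdivisions. Section 3 compares the algorithm with arbitrary methods, and Section 4 contains examples. The following two assumptions are made throughout. The measure $\bar\mu$ is not needed.

**Assumption 1.** There are $\sigma\in(0,1]$, $\mu_0\in M^+(X)$ and $\nu_0\in M^+(Y)$, both of mass at most $1/\sigma$, such that $G_{\mu_0}\ge\sigma$ on $Y$ and $F_{\nu_0}\ge\sigma$ on $X$.

If $f>0$, as in the classical capacity problem, one may take $\nu_0=0$.

All distances are taken in the maximum norm. For $s>0$, let $\|u\|_s$ be the largest of the supremum norms of the derivatives of $u$ of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Fix $r,s>0$. Let $\mathcal D_\Lambda$ be the class of data for which $\|f\|_r$, $\|g\|_s$, $\|\varphi(\cdot,y)\|_r$ and $\|\varphi(x,\cdot)\|_s$ are at most $\Lambda$ for all $x,y$ in the cubes.

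**Assumption 2.** The data belong to $\mathcal D_\Lambda$, where $r$, $s$ and $\Lambda$ are known, and they can be evaluated at any point of the cubes.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,d,r,s,\Lambda,\sigma$. The tolerance satisfies $0<\varepsilon\le1$.

We use the following standard duality theorem [1, 14]. *For continuous data on compact metric spaces, if one of (GCAP) and (DGCAP) has a finite value and a measure with everywhere positive slack, then the other has an optimal solution and the two values agree.* Under Assumption 1, both problems therefore have optimal solutions $\mu^*,\nu^*$ and a common value $V$.

By uniform continuity, spreading the mass of a measure over small balls in $X$ gives a density whose integrals against $f$ and $\varphi(\cdot,y)$ are as close as we wish to the original ones, uniformly in $y$. Applying this to $(1-t)\mu^*+t\mu_0$ and letting $t\to0$ gives $V(\mathrm P)=V$, as in [11].

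Let $\mathcal M_\varepsilon$ and $\mathcal N_\varepsilon$ be the sets of feasible measures of (GCAP) and (DGCAP) whose objective values are within $\varepsilon$ of $V$. The identity

$$
\int F_\nu\,d\mu+\int G_\mu\,d\nu=\int f\,d\mu-\int g\,d\nu, \tag{2}
$$

used with $\nu_0$ or $\mu_0$, shows that their members have mass at most $C$. Both sets are convex and weak\* compact. Giving $\mu_0$ the weight $c\varepsilon$ in a convex combination with $\mu^*$, and likewise for the dual, we obtain

$$
\mu_\varepsilon\in\mathcal M_\varepsilon,\quad\nu_\varepsilon\in\mathcal N_\varepsilon\quad\text{with}\quad G_{\mu_\varepsilon}\ge c\varepsilon,\quad F_{\nu_\varepsilon}\ge c\varepsilon. \tag{3}
$$

Exchanging $X$ with $Y$ and replacing $(f,g,\varphi)$ by $(-g,-f,-\varphi)$ exchanges (GCAP) and (DGCAP). We therefore prove symmetric statements for one side only.

## 2 Centered refinement algorithm

A *cell* of $Y$ of level $\ell$ is a closed dyadic subcube $Q$ of $[0,1]^d$, of side $\rho_Q=2^{-\ell}$, which meets $Y$. Its *children* are the cells of level $\ell+1$ contained in it. Minima over $Q$ are taken over $Q\cap Y$. A *tree* $\mathcal Q$ is a finite family of cells obtained from the unit cube by repeated *splitting*, that is, by adding all children of a member. Members which have not been split are *leaves*. Cells $R$ and trees $\mathcal R$ of $X$ are defined in the same way.

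Let $I_Q$ be tensor Lagrange interpolation on $Q$ with $\lceil s\rceil$ equally spaced nodes per coordinate, including the endpoints. If $s\le1$, the single node is the center. Define $I_R$ likewise with $r$. By Taylor's formula, there are $c_0,c_1\ge1$, depending only on $p,d,r,s$, such that both operators have supremum norm at most $c_1$ and

$$
|u-I_Ru|\le c_0\|u\|_r\rho_R^r\ \text{ on }R,\qquad |u-I_Qu|\le c_0\|u\|_s\rho_Q^s\ \text{ on }Q.
$$

Put $\kappa=2c_0c_1\Lambda/(1-2^{-\min(r,s)})$. On leaves $R$ and $Q$ of two given trees, set $e_X=\kappa\rho_R^r$, $e_Y=\kappa\rho_Q^s$ and

$$
f^\pm=I_Rf\pm e_X,\qquad g^\pm=I_Qg\pm e_Y,\qquad\varphi^\pm=I_RI_Q\varphi\pm(e_X+e_Y).
$$

A point shared by several leaves is regarded as a separate point of each of them, so these functions are continuous on compact spaces. A measure passes to a finer tree by assigning each shared point to one child, and to a coarser tree by forgetting the assignment.

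**Lemma 2.1.** *Both $f^+-f$ and $f-f^-$ lie between $e_X/2$ and $3e_X/2$. The same holds for $g$ with $e_Y$, and for $\varphi$ with $e_X+e_Y$. Splitting a leaf does not increase $f^+,g^+,\varphi^+$ and does not decrease $f^-,g^-,\varphi^-$.*

*Proof.* We have $|\varphi-I_RI_Q\varphi|\le c_0\Lambda(\rho_R^r+c_1\rho_Q^s)\le(e_X+e_Y)/2$. If $R'$ is a child of $R$, then on $R'\times Q$

$$
|I_Q(I_{R'}-I_R)\varphi|\le2c_0c_1\Lambda\rho_R^r\le\kappa(1-2^{-r})\rho_R^r,
$$

and the last quantity is the decrease of $e_X$. The other cases follow from the same estimates. □

Define

$$
G^\pm_\mu=\int\varphi^\pm\,d\mu-g^\mp,\qquad F^\pm_\nu=f^\pm-\int\varphi^\mp\,d\nu,
$$

so that $G^-_\mu\le G_\mu\le G^+_\mu$ and $F^-_\nu\le F_\nu\le F^+_\nu$. The bounds attached to the two trees are

$$
U=\inf\Big\{\int f^+d\mu:\ \mu\ge0,\ G^-_\mu\ge0\Big\},\qquad
L=\sup\Big\{\int g^-d\nu:\ \nu\ge0,\ F^-_\nu\ge0\Big\}. \tag{4}
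$$

The measures in (4) are feasible for the true data, so $L\le V\le U$.

For any cells $Q$ and $R$ of the trees, put

$$
t_Q(\mu)=\frac{\min_QG^+_\mu}{\kappa\rho_Q^s},\qquad t_R(\nu)=\frac{\min_RF^+_\nu}{\kappa\rho_R^r}.
$$

For a cell which has been split, the minimum runs over the leaves contained in it. Finally, let $\psi(t)=(1+t)^{-\gamma}$ with $\gamma=1+\max(p/r,d/s)$.

**Algorithm 2.1.** Centered refinement algorithm.

**Step 1** Find the least $j\ge1$ with the following property: for the trees of all cells of level at most $j$, there are $\hat\mu,\hat\nu\ge0$ of mass at most $j$ with $G^-_{\hat\mu}\ge1/j$ and $F^-_{\hat\nu}\ge1/j$. Call these trees $\mathcal R_1,\mathcal Q_1$, and set $k=1$.

**Step 2** Compute $U_k$ and $L_k$ from (4) for $\mathcal R_k,\mathcal Q_k$, and put $\Delta_k=U_k-L_k$. Choose optimal measures with at most $\lceil r\rceil^p$ and $\lceil s\rceil^d$ atoms per leaf, respectively. Let $Y_k$ be the support of the second measure. Obtain a density $h^k$ by spreading each atom of the first uniformly over the points of $X$ within distance $\eta$ of it, where $p\Lambda\eta^{\min(r,1)}=\frac12\min e_X$.

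**Step 3** If $\Delta_k\le\varepsilon$, stop and output $Y_k$, $h^k$, $L_k$ and $U_k$.

**Step 4** Find a minimizer $\mu^k$ of $\Psi_k(\mu)=\sum_{Q\in\mathcal Q_k}\psi(t_Q(\mu))$ over

$$
A_k=\Big\{\mu\ge0:\ G^+_\mu\ge0,\ \int f^-d\mu\le U_k+\Delta_k\Big\},
$$

and a minimizer $\nu^k$ of $\sum_{R\in\mathcal R_k}\psi(t_R(\nu))$ over

$$
B_k=\Big\{\nu\ge0:\ F^+_\nu\ge0,\ \int g^+d\nu\ge L_k-\Delta_k\Big\}.
$$

**Step 5** Among the leaves of both trees, split one for which $t_Q(\mu^k)$ or $t_R(\nu^k)$ is smallest. Increase $k$ by one and return to Step 2.

**Remark 1.** The algorithm uses the data at no more than $\lceil r\rceil^p|\mathcal R_k|$ nodes $x$, at no more than $\lceil s\rceil^d|\mathcal Q_k|$ nodes $y$, and at pairs of such nodes. Its subproblems are convex and depend on finitely many moments per leaf. If $X,Y$ are the full cubes and $r,s\le2$, the enclosures are multilinear on leaves, so measures and constraints may be restricted to vertices. Then (4) is a pair of finite linear programs.

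**Remark 2.** If $\delta=\min G^-_\mu<0$ and $\int\varphi^-d\bar\mu\ge1$, then $\mu+|\delta|\bar\mu$ is admissible in (4). Hence $U\le\int f^+d\mu+|\delta|\int f^+d\bar\mu$. Thus $U$ is never worse than the upper bound behind (1), computed from the same enclosures.

The analysis needs four lemmas.

**Lemma 2.2.** *All steps are well defined, and $j\le C$. The sequences $U_k$ and $\Delta_k$ are nonincreasing, $A_{k+1}\subset A_k$ and $B_{k+1}\subset B_k$. All measures in $A_k$ and $B_k$ have mass at most a constant $M\le C$.*

*Proof.* By Lemma 2.1, $\mu_0$ and $\nu_0$ pass the test of Step 1 as soon as $j$ exceeds a constant. The same lemma gives the monotonicity statements, and it shows that the inequalities for $\hat\mu,\hat\nu$ persist under splitting.

The number $U_k$ is the value of (GCAP) for the data $(f^+,g^+,\varphi^-)$, and $L_k$ is the value of (DGCAP) for $(f^-,g^-,\varphi^+)$. For both triples, $\hat\mu$ and $\hat\nu$ are strictly feasible. By duality, both extrema in (4) are attained, and there are

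$$
\mu'\in A_k,\quad\nu'\in B_k\quad\text{with}\quad\int f^-d\mu'=L_k,\quad\int g^+d\nu'=U_k. \tag{5}
$$

Carathéodory's theorem, applied to the polynomial moments on each leaf, gives the atomic measures of Step 2.

Let $b=\Lambda+3\kappa/2$, which bounds $|f^\pm|$ and $|g^\pm|$. Then $-jb\le L_k\le U_k\le jb$. For $\mu\in A_k$,

$$
\|\mu\|/j\le\int F^-_{\hat\nu}\,d\mu\le\int f^-d\mu-\int g^-d\hat\nu\le4jb.
$$

So $M=4j^2b$ works, and $B_k$ is treated symmetrically. The sets $A_k,B_k$ are thus nonempty and weak\* compact. The functions minimized in Step 4 are weak\* lower semicontinuous, so the minimizers exist. □

**Lemma 2.3.** *The smallest ratio in Step 5 is at most $K=16(1+M)$.*

*Proof.* Let

$$
\alpha=\max_{\mu\in A_k}\int e_X\,d\mu,\qquad\beta=\max_{\nu\in B_k}\int e_Y\,d\nu,\qquad E=2(1+M)(\alpha+\beta).
$$

For $\mu\in A_k$ and $\nu\in B_k$, the definitions give

$$
\begin{aligned}
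\int G^+_\mu\,d\nu+\int F^+_\nu\,d\mu
&=\int f^-d\mu-\int g^+d\nu+2(1+\|\nu\|)\int e_X\,d\mu+2(1+\|\mu\|)\int e_Y\,d\nu\\
&\le\int f^-d\mu-\int g^+d\nu+E.
\end{aligned} \tag{6}
$$

Both terms on the left are nonnegative. Taking the pair (5) gives $0<\Delta_k\le E$. For every pair in $A_k\times B_k$, the right side of (6) is then at most $3\Delta_k+E\le4E$.

Let $\tau$ be the smallest ratio, so that $G^+_{\mu^k}\ge\tau e_Y$ and $F^+_{\nu^k}\ge\tau e_X$. Applying (6) to $\mu^k$ and a measure attaining $\beta$ gives $\tau\beta\le4E$. In the same way $\tau\alpha\le4E$. Add these inequalities and divide by $\alpha+\beta>0$. □

**Lemma 2.4.** *Suppose that iterations $k$ and $k+1$ both reach Step 4. Then $\Psi_{k+1}(\mu^{k+1})\ge\Psi_k(\mu^k)$. If iteration $k$ splits a leaf of $\mathcal Q_k$, then $\Psi_{k+1}(\mu^{k+1})\ge\Psi_k(\mu^k)+c$.*

*Proof.* Splitting a leaf of either tree does not increase $G^+_\mu$, and $\psi$ is positive and decreasing. Since $\mu^{k+1}\in A_k$, we get

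$$
\Psi_{k+1}(\mu^{k+1})\ge\Psi_k(\mu^{k+1})\ge\Psi_k(\mu^k). \tag{7}
$$

Suppose that $Q\in\mathcal Q_k$ is split. With the enclosures of iteration $k$, put $t=t_Q(\mu^k)$ and $t'=t_Q(\mu^{k+1})$. By Lemma 2.3, $t\le K$.

If $t'\le K+1$, then some child $Q'$ of $Q$ has $t_{Q'}(\mu^{k+1})\le2^s(K+1)$ at iteration $k+1$. The term of $Q'$ is new, so the first inequality in (7) improves by $\psi(2^s(K+1))$.

If $t'>K+1$, consider the midpoint of $\mu^k$ and $\mu^{k+1}$, which lies in $A_k$. All the ratios are concave in $\mu$, and $\psi$ is convex and decreasing. Hence

$$
2\Psi_k(\mu^k)\le2\Psi_k\big(\tfrac12(\mu^k+\mu^{k+1})\big)\le\Psi_k(\mu^k)+\Psi_k(\mu^{k+1})-D(t,t'),
$$

where $D(t,t')=\psi(t)+\psi(t')-2\psi(\frac{t+t'}2)$. For $t<t'$, the function $D$ decreases in $t$ and increases in $t'$. So the second inequality in (7) improves by $D(K,K+1)>0$. □

For a continuous $G\ge0$ on $Y$, call a cell $Q$ *critical* if $\min_QG\le\rho_Q^s$. The parent of a critical cell is critical. Let $N(G)$ be one plus the number of critical cells. For functions on $X$ we use the exponent $r$. Define

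$$
N_Y(\varepsilon)=\inf_{\mu\in\mathcal M_\varepsilon}N(G_\mu),\qquad N_X(\varepsilon)=\inf_{\nu\in\mathcal N_\varepsilon}N(F_\nu).
$$

By (3), $N_Y(\varepsilon)\le C\varepsilon^{-d/s}$ and $N_X(\varepsilon)\le C\varepsilon^{-p/r}$.

**Lemma 2.5.** *(a) If $G'\ge\theta G$ with $\theta>0$, then $N(G')\le C_\theta N(G)$, where $C_\theta$ depends only on $\theta,d,s$.*

*(b) The sum of $\psi\big(\min_QG/(\kappa\rho_Q^s)\big)$ over all cells $Q$ is at most $CN(G)$.*

*Proof.* (a) Choose $i\ge0$ with $2^{is}\theta\ge1$. A cell which is critical for $G'$ either has level less than $i$, or its $i$-th ancestor is critical for $G$.

(b) Each critical cell contributes at most one. Every other cell lies in a maximal noncritical cell $Q_0$, and there are at most $2^dN(G)$ of these. A cell $Q$ lying $i$ levels below $Q_0$ has $\min_QG>2^{is}\rho_Q^s$. So the cells inside $Q_0$ contribute at most $\sum_{i\ge0}2^{id}\psi(2^{is}/\kappa)\le C$, because $s\gamma>d$. □

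We can now give the error bound and its cost.

**Theorem 2.6.** *Let Assumptions 1 and 2 hold.*

*(a) At every iteration, $h^k$ is feasible for (P), $|Y_k|\le\lceil s\rceil^d|\mathcal Q_k|$, and*

$$
L_k\le V(\mathrm{SIP}(Y_k))\le V(\mathrm P)\le\int_Xfh^k\,dx\le U_k.
$$

*In particular, $|V(\mathrm P)-V(\mathrm{SIP}(Y_k))|\le\Delta_k$.*

*(b) Algorithm 2.1 stops. Let $m(\varepsilon)$ and $n(\varepsilon)$ be the sizes of its final trees of $X$ and of $Y$. The number of iterations is at most $m(\varepsilon)+n(\varepsilon)$, and*

$$
m(\varepsilon)\le CN_X(\varepsilon),\qquad n(\varepsilon)\le CN_Y(\varepsilon).
$$

*(c) If $\mathcal R,\mathcal Q$ are any trees whose bounds (4) satisfy $U-L\le\varepsilon$, then*

$$
m(\varepsilon)\le C|\mathcal R|\qquad\text{and}\qquad n(\varepsilon)\le C|\mathcal Q|.
$$

*Proof.* (a) Moving $x$ by at most $\eta$ changes $f(x)$ and $\varphi(x,y)$ by at most $\frac12\min e_X$. Let $\mu$ be the atomic measure attaining $U_k$. Lemma 2.1 gives

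$$
\int\varphi h^k\,dx\ge\int\varphi^-d\mu\ge g^+\ge g,\qquad\int fh^k\,dx\le\int f^+d\mu=U_k.
$$

The measure $\nu$ attaining $L_k$ is supported on $Y_k$ and satisfies $F_\nu\ge0$ and $\int g\,d\nu\ge L_k$. Weak duality gives $V(\mathrm{SIP}(Y_k))\ge L_k$.

(b) Suppose that iteration $k$ reaches Step 4, so that $\Delta_k>\varepsilon$. Every $\mu\in\mathcal M_\varepsilon$ belongs to $A_k$, since $G^+_\mu\ge G_\mu\ge0$ and $\int f^-d\mu\le V+\varepsilon\le U_k+\Delta_k$. By Lemma 2.5(b),

$$
\Psi_k(\mu^k)\le CN_Y(\varepsilon).
$$

By Lemma 2.4, at most $CN_Y(\varepsilon)$ of the iterations before $k$ split a cell of $Y$. By symmetry, at most $CN_X(\varepsilon)$ of them split a cell of $X$. So the algorithm stops. The initial trees have at most $C$ cells, and each split adds between one and $2^{\max(p,d)}$ cells. This proves (b).

(c) Since $U\le V+\varepsilon$, there is $\mu\ge0$ with $G^-_\mu\ge0$ and $\int f\,d\mu\le V+2\varepsilon$. By Lemma 2.1, $G_\mu\ge\kappa\rho_Q^s/2$ on each leaf $Q$ of $\mathcal Q$. Thus no cell strictly inside a leaf is critical for $2G_\mu/\kappa$, and $N(2G_\mu/\kappa)\le1+|\mathcal Q|$. The measure $(\mu+\mu^*)/2$ lies in $\mathcal M_\varepsilon$ and has slack at least $G_\mu/2$. Lemma 2.5(a) gives $N_Y(\varepsilon)\le C|\mathcal Q|$, and (b) applies. The other side is symmetric. □

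## 3 Comparison with arbitrary methods

In this section the competitor may place its points anywhere and may use the values in any way. As in [2], we require the data to lie strictly inside the class on which the error is guaranteed.

**Assumption 3.** The data belong to $\mathcal D_{\Lambda/4}$.

Call data *admissible* if they belong to $\mathcal D_\Lambda$ and satisfy Assumption 1 for some $\sigma$. A nonempty finite set $S\subset[0,1]^d$ is *$\varepsilon$-sufficient* if all admissible data $(f,g',\varphi')$ with

$$
g'=g\ \text{ on }S,\qquad\varphi'=\varphi\ \text{ on }[0,1]^p\times S
$$

have optimal value within $\varepsilon$ of $V$. Let $n^*(\varepsilon)$ be the least size of such a set. Define $m^*(\varepsilon)$ symmetrically for subsets of $[0,1]^p$.

Consider any method which reads function values and, for all admissible data, always returns an interval of length at most $\varepsilon$ containing $V(\mathrm P)$. It returns the same interval for all data which agree with the values it has read. On our problem it must therefore use at least $m^*(\varepsilon)$ different points $x$ and $n^*(\varepsilon)$ different points $y$, where we count at least one of each. This holds even for a method designed for our particular problem. It also covers every rigorous evaluation of (1) from function values. Applied to the bounds (4), it gives

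$$
m^*(\varepsilon)\le Cm(\varepsilon),\qquad n^*(\varepsilon)\le Cn(\varepsilon). \tag{8}
$$

**Lemma 3.1.** *Under Assumptions 1–3, there are a set $S$ with $|S|\le Cn^*(\varepsilon)$ and a measure $\mu\in\mathcal M_\varepsilon$ such that*

$$
G_\mu(y)\ge c_2(1+\|\mu\|)\operatorname{dist}(y,S)^s,\qquad\forall y\in Y.
$$

*Here $c_2>0$ depends only on $d,s,\Lambda$, and $c_2=3\Lambda/4$ if $s\le1$.*

*Proof.* For every nonempty finite $S$ in the cube, there is a function $u$ with $\|u\|_s\le3\Lambda/4$ and

$$
c_2\operatorname{dist}(\cdot,S)^s\le u\le C\operatorname{dist}(\cdot,S)^s.
$$

For $s\le1$, take $u=\frac34\Lambda\operatorname{dist}(\cdot,S)^s$.

For $s>1$, we use the regularized distance $D$ of [16, Chapter VI, Theorem 2]. It is smooth off $S$, is comparable to $\operatorname{dist}(\cdot,S)$, and satisfies $|\partial^\alpha D|\le C_\alpha\operatorname{dist}(\cdot,S)^{1-|\alpha|}$, with constants independent of $S$. Hence $|\partial^\alpha(D^s)|\le C\operatorname{dist}(\cdot,S)^{s-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$, and the derivatives of order less than $s$ extend by zero to $S$. The required Hölder estimate at $y,y'$ follows from the mean value theorem if $|y-y'|\le\operatorname{dist}(y,S)/2$, and from the size estimate otherwise. So a small multiple of $D^s$ will do.

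Now let $S$ be the union of a smallest $\varepsilon$-sufficient set and a uniform grid of at most $C$ points, fine enough that $(1+1/\sigma)u\le\sigma/2$. The data $(f,\ g+u,\ \varphi-u)$ belong to $\mathcal D_\Lambda$, and $\mu_0,\nu_0$ remain strictly feasible for them. They agree with our data when $y\in S$, so their value is at most $V+\varepsilon$. An optimal measure $\mu$ of their problem (GCAP) satisfies $G_\mu\ge(1+\|\mu\|)u$ and lies in $\mathcal M_\varepsilon$. □

**Lemma 3.2.** *Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$, let $S_0,\dots,S_J$ be nonempty finite sets, and let*

$$
H(y)=\max\Big\{\varepsilon,\ \max_{0\le j\le J}4^{-j}\operatorname{dist}(y,S_j)^s\Big\}.
$$

*Then $N(H)\le C\sum_{j=0}^J|S_j|$.*

*Proof.* The sets $Z_\ell=\{y\in Y:H(y)\le2^{-\ell s}\}$ decrease with $\ell$, and they are empty when $2^{-\ell s}<\varepsilon$. A cell of level $\ell$ is critical exactly when it meets $Z_\ell$. Put $b_0=0$ and $b_{i+1}=b_i+2^{1-i/2}$, so that $b_i<7$ for all $i$.

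For a critical cell $Q$ of level $\ell$, take the largest $i\ge0$ for which some $y\in Z_{\ell+i}$ satisfies $\operatorname{dist}(y,Q)\le b_i2^{-\ell}$. Put $j=\lfloor si/4\rfloor$. Since $\varepsilon\le2^{-is}$, we have $j\le J$. By the definition of $H$, there is $z\in S_j$ with

$$
|y-z|\le2^{2j/s-i-\ell}\le2^{-i/2-\ell}.
$$

Give $Q$ the label $(i,z)$.

Suppose that a cell of level $\ell'>\ell$ has the same label, with corresponding point $y'$. Then $y'\in Z_{\ell'+i}\subset Z_{\ell+i+1}$ and

$$
\operatorname{dist}(y',Q)\le b_i2^{-\ell}+|y-z|+|z-y'|\le b_{i+1}2^{-\ell}.
$$

This contradicts the maximality of $i$. Hence all cells with label $(i,z)$ have the same level $\ell$. They lie within $8\cdot2^{-\ell}$ of $z$, so there are at most $19^d$ of them. Each $j$ arises from at most $1+4/s$ values of $i$, and the estimate follows. □

**Theorem 3.3.** *Let Assumptions 1–3 hold.*

*(a) With $J=\lfloor\log_2(1/\varepsilon)\rfloor$,*

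$$
n(\varepsilon)\le C\sum_{j=0}^Jn^*(2^j\varepsilon)\le C\,n^*(\varepsilon)\log(2/\varepsilon).
$$

*(b) If $n^*(\varepsilon)\le A\varepsilon^{-\zeta}$ for all $\varepsilon\in(0,1]$, where $\zeta>0$, then $n(\varepsilon)\le CA\varepsilon^{-\zeta}/(1-2^{-\zeta})$.*

*(c) If $s\le1$ and $Y=[0,1]^d$, then the three quantities*

$$
n(\varepsilon),\qquad n^*(\varepsilon),\qquad\Phi_Y(\varepsilon)=\inf_{\mu\in\mathcal M_\varepsilon}\int_YG_\mu(y)^{-d/s}\,dy
$$

*are within a factor $C$ of one another.*

*The symmetric statements hold for $m(\varepsilon)$ and $m^*(\varepsilon)$, in the same run of the algorithm.*

*Proof.* (a) For $0\le j\le J$, let $S_j$ and $\mu_{(j)}$ be given by Lemma 3.1 at the tolerance $2^j\varepsilon$. Form the convex combination $\mu$ which gives the weight $4^{-j-1}$ to $\mu_{(j)}$, the weight $1/2$ to the measure $\mu_\varepsilon$ of (3), and the remaining weight to $\mu^*$. Its objective value exceeds $V$ by at most

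$$
\sum_j4^{-j-1}2^j\varepsilon+\varepsilon/2\le\varepsilon.
$$

Also $G_\mu\ge cH$, with $H$ as in Lemma 3.2. Theorem 2.6(b) and Lemmas 2.5(a) and 3.2 give the first inequality. The second holds because $n^*$ is nonincreasing.

(b) Sum the geometric series in (a).

(c) By (8) and Theorem 2.6(b), it is enough to prove $N_Y(\varepsilon)\le C\Phi_Y(\varepsilon)$ and $\Phi_Y(\varepsilon)\le Cn^*(\varepsilon)$.

Let $\mu\in\mathcal M_\varepsilon$ and $G=G_\mu$. Since $\|G\|_s\le C$, we have $G\le C\rho_Q^s$ throughout every critical cell $Q$. Counting each such cell as $\int_Q\rho_Q^{-d}\,dy$, we get

$$
N(G)\le1+\int_Y\ \sum_{\ell\ge0:\ G(y)\le C2^{-\ell s}}2^{\ell d}\,dy\le C\int_YG^{-d/s}\,dy.
$$

The term $1$ is absorbed because $G\le C$. This proves the first estimate.

Now take $S$ and $\mu$ from Lemma 3.1, and again write $G=G_\mu$. Its Hölder constant is at most $(1+\|\mu\|)\Lambda/4$. Let $y\notin S$, and let $z\in S$ be nearest to $y$. Since $c_2=3\Lambda/4$, we have $|G(y)-G(z)|\le G(y)/3$. It follows that

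$$
G(y)\ge\tfrac34G(z)>0,\qquad|y-z|^s\le2G(z)/\Lambda.
$$

The points nearest to $z$ thus occupy a volume of at most $CG(z)^{d/s}$, and they contribute at most $C$ to $\int_YG^{-d/s}\,dy$. Summing over $z\in S$ proves the second estimate. □

In the examples of [11], the computed densities concentrate at finitely many points, and the cutting plane method is faster than uniform discretization. We next show that singularity of the optimal measures is exactly what allows a gain over $\varepsilon^{-p/r}$, the order of a uniform grid with interpolation error $\varepsilon$.

**Lemma 3.4.** *If $\lambda\in M^+(X)$ and $\int F_\nu\,d\lambda\le\varepsilon$ for all $\nu\in\mathcal N_\varepsilon$, then some $\mu\in\mathcal M_\varepsilon$ satisfies $\mu\ge\lambda$.*

*Proof.* Let $\nu$ be feasible for (DGCAP), and put $t=V-\int g\,d\nu\ge0$. If $t>\varepsilon$, then $\nu^*+(\varepsilon/t)(\nu-\nu^*)$ lies in $\mathcal N_\varepsilon$ and has slack at least $(\varepsilon/t)F_\nu$. Hence $\int F_\nu\,d\lambda\le t$. In all cases, therefore,

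$$
\int g\,d\nu+\int F_\nu\,d\lambda\le V+\varepsilon.
$$

So (DGCAP) with $g$ replaced by $g-\int\varphi\,d\lambda$ has value at most $V+\varepsilon-\int f\,d\lambda$. It is strictly feasible, so its primal problem has an optimal solution $\mu'$ with the same value. Take $\mu=\mu'+\lambda$. □

**Theorem 3.5.** *Let Assumptions 1–3 hold, and put $a=p/r$.*

*(a) If some optimal measure of (GCAP) has a nonzero absolutely continuous part, then $m^*(\varepsilon)\ge c'\varepsilon^{-a}$, where $c'>0$ depends on the problem. This applies in particular when (P) has a nonzero optimal solution.*

*(b) Otherwise, $m(\varepsilon)=o(\varepsilon^{-a})$ as $\varepsilon\to0$.*

*(c) If $r\le1$ and $X=[0,1]^p$, then $m(\varepsilon)$ and $m^*(\varepsilon)$ are within a factor $C$ of*

$$
\varepsilon^{-a}\sup\Big\{\Big(\int_Xh^{a/(1+a)}dx\Big)^{1+a}:\ h\text{ is feasible for (P)},\ \int_Xfh\,dx\le V(\mathrm P)+\varepsilon\Big\}.
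$$

*Proof.* (a) Let $\mu^*$ be such a measure. Its density is bounded below by a positive number on a set $Z$ of positive measure. The symmetric form of Lemma 3.1 gives $|S|\le Cm^*(\varepsilon)$ and $\nu\in\mathcal N_\varepsilon$ with $F_\nu\ge c\operatorname{dist}(\cdot,S)^r$. By (2), $\int F_\nu\,d\mu^*\le\varepsilon$. The points within distance $t$ of $S$ have measure at most $|S|(2t)^p$. Choosing $t$ so that this is half the measure of $Z$, we obtain $\varepsilon\ge c''|S|^{-r/p}$ with $c''>0$ independent of $\varepsilon$.

(b) Fix $\theta\in(0,1)$. For $\varepsilon<\theta$, let $\rho$ be the largest dyadic side with $\rho^r\le\varepsilon/\theta$. Let $\mathcal L$ be the set of measures $\sum_R\lambda_R$, where $R$ runs over the cells of side $\rho$, $\lambda_R\in M^+(R\cap X)$ and $\|\lambda_R\|\le\rho^p$. Put

$$
\Gamma_\varepsilon=\min_{\nu\in\mathcal N_\varepsilon}\ \max_{\lambda\in\mathcal L}\int\Big(1-\frac{F_\nu}{2\rho^r}\Big)d\lambda\ \ge0.
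$$

Both sets are convex and weak\* compact, and the integral is affine and continuous in each variable. The minimax theorem [15] therefore gives one $\lambda_\varepsilon\in\mathcal L$ for which the integral is at least $\Gamma_\varepsilon$ for all $\nu\in\mathcal N_\varepsilon$. Consequently

$$
\Gamma_\varepsilon\le\|\lambda_\varepsilon\|\le1,\qquad\int F_\nu\,d\lambda_\varepsilon\le2\rho^r\le2\varepsilon/\theta\quad\text{for all }\nu\in\mathcal N_\varepsilon.
$$

By Lemma 3.4, $\theta\lambda_\varepsilon/2$ is dominated by a member of $\mathcal M_\varepsilon$.

Let $\lambda$ be a weak\* limit point of $\lambda_\varepsilon$ as $\varepsilon\to0$. Then $\theta\lambda/2$ is dominated by an optimal measure, which is singular. Comparison with upper Riemann sums shows that $\lambda$ is also dominated by Lebesgue measure. So $\lambda=0$, and $\Gamma_\varepsilon\to0$.

Let $\nu$ attain $\Gamma_\varepsilon$. The cells of side $\rho$ which are critical for $F_\nu$ have total volume at most $2\Gamma_\varepsilon$. A smaller cell which is critical for $\max(F_\nu,\varepsilon)$ lies in one of them and has side at least $\varepsilon^{1/r}$. Hence

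$$
N(\max(F_\nu,\varepsilon))\le C\rho^{-p}+C\Gamma_\varepsilon\varepsilon^{-a}\le C(\theta^a+\Gamma_\varepsilon)\varepsilon^{-a}.
$$

The measure $(\nu+\nu_\varepsilon)/2\in\mathcal N_\varepsilon$ has slack at least $c\max(F_\nu,\varepsilon)$. Lemma 2.5(a) and Theorem 2.6(b) give $\limsup_{\varepsilon\to0}\varepsilon^am(\varepsilon)\le C\theta^a$. Let $\theta\to0$.

(c) By Theorem 3.3(c), both numbers are comparable to $\Phi=\inf_{\nu\in\mathcal N_\varepsilon}\int F_\nu^{-a}dx$. The infimum is attained, by compactness and Fatou's lemma. Let $F$ be the slack of a minimizer.

For $h$ as in the statement, (2) gives $\int Fh\,dx\le2\varepsilon$. Hölder's inequality then yields $(\int h^{a/(1+a)}dx)^{1+a}\le(2\varepsilon)^a\Phi$.

Conversely, let $\nu\in\mathcal N_\varepsilon$ and $t>0$. The function $(F+tF_\nu)/(1+t)$ is the slack of a member of $\mathcal N_\varepsilon$, so

$$
\int\frac{F^{-a}-(F+tF_\nu)^{-a}}t\,dx\le\frac{1-(1+t)^{-a}}t\,\Phi.
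$$

Letting $t\to0$ and using Fatou's lemma gives $\int F^{-a-1}F_\nu\,dx\le\Phi$. Thus $h_1=\varepsilon F^{-a-1}/\Phi$ is integrable by (3), and Lemma 3.4 gives $\mu\in\mathcal M_\varepsilon$ with $\mu\ge h_1\,dx$.

The measure $(\mu+\mu_\varepsilon+\mu^*)/3$ is strictly feasible and has objective value at most $V+2\varepsilon/3$. Spread its part in excess of $h_1\,dx/3$ over small balls. This gives a feasible density $h\ge h_1/3$ with objective value at most $V+\varepsilon$. Since $(\int h_1^{a/(1+a)}dx)^{1+a}=\varepsilon^a\Phi$, the proof is complete. □

## 4 Examples

The examples are treated analytically, by means of the following consequence of Theorem 2.6. Its hypothesis concerns a single optimal measure, which the algorithm does not need to know. In this section, constants may depend on the problem.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold. Suppose that some optimal measure $\mu^*$ satisfies $G_{\mu^*}\ge c\operatorname{dist}(\cdot,Z)^s$ on $Y$, where $Z$ is finite and nonempty. Then $n(\varepsilon)\le C\log(2/\varepsilon)$. If some optimal $\nu^*$ also satisfies the symmetric condition, then $\Delta_k\le Ce^{-ck}$.*

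*Proof.* The measure $(\mu^*+\mu_\varepsilon)/2$ has slack at least $c\max\{\operatorname{dist}(\cdot,Z)^s,\varepsilon\}$. This maximum has at most $C$ critical cells on each level, and none of side less than $\varepsilon^{1/s}$. Apply Lemma 2.5(a) and Theorem 2.6(b). Under both conditions, the algorithm stops within $C\log(2/\varepsilon)$ iterations. The iterates do not depend on $\varepsilon$, so $\Delta_k$ decreases geometrically. □

**Example 1.** Take Example 1 of [11], where $X=Y=[-1,1]$, $f=g=1$ and $\varphi(x,y)=((x-y)^2-2)^2$. Writing $\delta_z$ for the unit mass at $z$, let

$$
\mu^*=\tfrac19(\delta_{-1}+2\delta_0+\delta_1),\qquad\nu^*=\tfrac29(\delta_{-1/\sqrt2}+\delta_{1/\sqrt2}).
$$

A direct computation gives

$$
G_{\mu^*}(y)=\tfrac19(2y^2-1)^2,\qquad F_{\nu^*}(x)=\tfrac49x^2(1-x^2).
$$

Both measures are feasible and have mass $4/9$, so both are optimal. Assumption 1 holds with $\mu_0=2\mu^*$ and $\nu_0=0$. After rescaling to $[0,1]$, Corollary 4.1 applies with $r=s=2$.

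Thus $O(\log(1/\varepsilon))$ nodes in each variable give a feasible density and a guaranteed error of at most $\varepsilon$. Only finite linear and convex programs are solved.

**Example 2.** Let $X=[0,1]^2$, $Y=[0,1]$, $g=1$ and

$$
f(x)=1+x_1(1-x_1)+x_2(1-x_2),\qquad\varphi(x,y)=1+y(y^2-2x_1y+x_2).
$$

For $\mu^*=\delta_{(0,1)}$ and $\nu^*=\delta_0$ we have

$$
G_{\mu^*}(y)=y+y^3,\qquad F_{\nu^*}(x)=x_1(1-x_1)+x_2(1-x_2).
$$

Hence $V(\mathrm P)=1$. Assumption 1 holds as in Example 1, and Corollary 4.1 applies for all $r,s\ge1$. Every run of Algorithm 2.1 therefore satisfies $\Delta_k\le Ce^{-ck}$, with $|Y_k|\le Ck$.

Now let $Y_k$ be any set of $n\ge3$ points containing $0$. There is an interval $(z-\varrho,z+\varrho)\subset[\frac12,1]$, with $\varrho=1/(4n)$, which misses $Y_k$. Let $\mu$ be the probability measure on the corners $(0,0)$, $(1,0)$, $(1,1)$ with mean $(z,\ z^2-\varrho^2)$. Then

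$$
\int f\,d\mu=1,\qquad G_\mu(y)=y\big((y-z)^2-\varrho^2\big).
$$

So $\mu$ is optimal for $(\mathrm{SIP}(Y_k))$, and $\delta(\mu)\le-1/(32n^2)$. The constraint at $y=0$ forces $\int f\,d\bar\mu>1$ for every $\bar\mu$ allowed in (1).

With this choice of optimal solutions, the right-hand side of (1) is at least $1/(32n^2)$, however the points are placed. The basic cutting plane algorithm of [11], started from such a set, can thus need at least $c\varepsilon^{-1/2}$ iterations to pass its stopping test. Algorithm 2.1 needs $O(\log(1/\varepsilon))$ iterations.

## 5 Conclusion

For Hölder data with a known norm bound, and under strict primal and dual feasibility, we have replaced the error bound of [11] by one which is computed from finitely many function values and comes with a feasible density. On every such problem, Algorithm 2.1 reaches a given tolerance with subdivisions of $X$ and $Y$ which are each within a constant factor of the best dyadic subdivision.

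Under Assumption 3, no method with a guaranteed error saves more than a logarithmic factor in either variable. No such method has a better algebraic rate, and for Hölder order at most one on a cube the possible saving is only a constant. The number of nodes in $X$ is of smaller order than that of a uniform grid exactly when all optimal measures of (GCAP) are singular.

These results count the nodes in each variable. We do not claim optimality of the arithmetic cost, or of the total number of values of $\varphi$ among methods which sample only part of a product grid. We also leave open how far the logarithm in Theorem 3.3(a) can be reduced by another algorithm when $s>1$.
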